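# On the Price of Bounding Ripple Evictions in a Cache with Object Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the object-sharing cache of Kesidis et al., each of $J$ proxies keeps an LRU-list, and the lists holding an object split its length equally. One eviction can therefore set off a ripple of others. We determine the worst-case memory cost of bounding the ripple without losing a hit. Suppose that objects have unit length and that sharing lets an allocation $b$ support a list of up to $b^*\le J(b-1)+1$ objects. With at most $r$ list evictions per request, the allocation needed is $b+(b^*-b)/r$, up to an additive $O(\log J)$. The two-threshold rule proposed earlier can make order $J^2b$ evictions in one request, at an allocation for which four suffice. We also consider arbitrary deterministic implementations with total allocation $B$, spare memory $s$ and worst-case time $T$ per request. For many proxies with constant allocations, the $k$-Cycle Hypothesis rules out $(s+1)T=O(B^{1-\delta})$ for every $\delta>0$. This is tight when no object is requested by more than two proxies.

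## I. Introduction

Memory in an edge cache is costly, and its tenants often want the same content. Storing that content once and dividing the charge lets the operator sell more memory than it owns.

Kesidis et al. [1] study such a cache, in which $J$ proxies each run a Least Recently Used (LRU) list. When one list evicts a shared object, the other holders are charged more and may have to evict in turn. To reduce these *ripple evictions*, they suggest returning part of the savings. A proxy that is sold $b_i^*$ units, and needs only $b_i$ under sharing, receives an intermediate allocation $\hat b_i$. They leave the evaluation of this idea to later work.

There is at most one eviction per miss on average, since every evicted entry was once inserted. The difficulty is the burst of work that a single request may cause. We ask how much memory must be returned to bound that burst.

**Summary Contributions:** The following statements are for unit-length objects and worst-case requests.

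1. With at most $r$ list evictions per request and no lost hits, the allocation needed is
$$\hat b=b+\frac{b^*-b}{r},\tag{1}$$
up to an additive error between $-2$ and $1+\ln J$. So the operator must return a $1/r$ fraction of the savings. The lower bound is for equal allocations with $b^*\le J(b-1)+1$, and holds even for policies that know the future (Props. IV.2 and IV.3).
2. The two-threshold rule of [1] is far from this optimum. For large $J$ and $b$, it admits ripples of order $J^2b$ even when $\hat b=b+Jb/4$ (Prop. IV.4).
3. With many small proxies, better data structures do not remove the trade-off, because ripples can decide reachability in directed acyclic graphs. For deterministic implementations this gives a time bound under the $k$-Cycle Hypothesis, tight for pairwise sharing. Without spare memory, it also rules out constant time unconditionally (Prop. VI.3).
4. For fixed $J$, an implementation that gives up explicit list evictions needs only polylogarithmic time and $J$ spare units (Prop. VI.4). So the restrictions in items 1 and 3 cannot both be dropped.

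Section II reviews earlier work and Section III gives the model. Section IV proves the trade-off (1), and Section V evaluates it numerically. Section VI treats arbitrary implementations. Section VII lists what remains open.

## II. Related prior work

Equal division of an object's length comes from FairRide [2]. On ripples, [1] proves that the eviction loop terminates and reports at most about ten evictions per request in a Memcached experiment. We know of no earlier bound relating ripple size to memory. Other work on multi-tenant caches bounds the number of misses under reserves [3], or the delay in regaining a fair share [4].

The closest analogues are in memory management. Baker's real-time garbage collector [5] does $r$ units of work per allocation at a space overhead proportional to $1/r$. Boehm [6] studies the space cost of deferring cascaded deletions under reference counting. In our setting the entries to be deleted are determined by coupled budgets, and each deletion moves load among the tenants.

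Several of our tools are borrowed. Prop. III.1 is the usual monotonicity argument for cost sharing [7] and for walks driven by stacks of instructions [8]. The harmonic invariant in Prop. IV.3 adapts the analysis of cup games, which goes back to Dietz and Sleator [9]. Undoing operations to obtain worst-case bounds is standard [10].

## III. Object sharing and ripple evictions

There are $J\ge2$ proxies. Object $k$ has length $\ell_k\in(0,1]$. **All lengths equal 1, except that Props. III.1 and IV.3 hold for general lengths.** An object is *fresh* if it has never been requested.

The *recency order* of proxy $i$ lists the objects it has requested, most recent first. A *state* $L=(L_1,\dots,L_J)$ consists of a prefix of each recency order. Initially all lists are empty. If $p_k$ lists hold object $k$, the *load* and the *unshared length* of list $i$ are
$$f_i(L)=\sum_{k\in L_i}\frac{\ell_k}{p_k},\qquad \|L_i\|=\sum_{k\in L_i}\ell_k .$$
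The memory in use is $\sum_i f_i(L)$.

A request by $i$ for $k$ puts $k$ at the head of $L_i$. It is a *miss* if $k$ was not in $L_i$. An *eviction* removes the tail of one list. A *policy* chooses the evictions that follow each request. Bounds on loads refer to the times at which a request has been completely processed.

The *eager* policy of [1] has allocations $b_i>0$, with sum $B$. After each miss it evicts from lists with $f_i>b_i$ until there are none. We write $E$ for its state. A policy *keeps every hit* if, on the same requests, $L_i\supseteq E_i$ always holds for all $i$. We abbreviate this to $L\supseteq E$.

Given $b_i^*\ge b_i$, a request sequence is *$b^*$-bounded* if $\|E_i\|\le b_i^*$ always holds. This is a pathwise version of the quantity $b_i^*$ of [1], the dedicated memory that would serve proxy $i$ equally well. If no object is requested by more than $d$ proxies, one may take $b_i^*=db_i$. In particular, $b_i^*=Jb_i$ covers all sequences.

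For $\epsilon\in[0,1]$, define the *surcharged load*
$$g_i(L)=\epsilon\|L_i\|+(1-\epsilon)f_i(L)\ \ge\ f_i(L).\tag{2}$$

**Proposition III.1.** Let $F\subseteq L$ be states, with $g_i(F)\le\theta_i$ for all $i$. Starting from $L$, evict only from lists with $g_i>\theta_i$. Then the state always contains $F$. In particular, the outcome of the eager loop does not depend on the order of its evictions.

**Proof:** If $L\supseteq F$ and $L_i=F_i$, each object of this list has at least as many holders in $L$ as in $F$. So $g_i(L)\le g_i(F)\le\theta_i$, and list $i$ does not evict. For the last claim take $\epsilon=0$: any two outcomes contain each other. ∎

## IV. Trading memory for evictions

### A. A lower bound for every policy

We first build a state in which evictions only pass load around.

Index $d$ proxies by $\mathbb Z_d$ and choose $m_1,\dots,m_\beta\in\{1,\dots,d\}$. For $1\le a\le\beta$ and $j\in\mathbb Z_d$, the *cyclic object* $(a,j)$ is held by proxies $j,j+1,\dots,j+m_a-1$. We call $j$ its *owner*. Each list has load $\beta$. It holds its own $\beta$ objects and
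$$D=\sum_a m_a-\beta$$
others. Order list $0$ with its own objects nearest the head. Obtain the order of list $j$ by adding $j$ to every second coordinate. This is the *cyclic state*.

To reach it, take the objects one at a time and let all holders of each request it. Then arrange the orders by hits. Completed objects contribute at most $\beta$ to a load and the current object at most $1$. So no load exceeds $\beta+1$.

**Proposition IV.1.** Starting from the cyclic state, suppose that only non-cyclic objects are requested, and that list $j\in\mathbb Z_d$ makes $e_j$ evictions. If $e_i=\min_j e_j\le D$, then list $i$ has evicted only cyclic objects, and the remaining ones contribute at least $\beta$ to its load.

**Proof:** The cyclic objects are nearest the tail, which gives the first claim. Suppose every list made exactly $e_i$ evictions. All $d\beta$ cyclic objects would still be with their owners, and by symmetry they would contribute exactly $\beta$ to each load. Further evictions from other lists can only increase the shares of list $i$. ∎

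**Proposition IV.2.** Let all proxies have the same integers $b\ge2$ and $b^*$, where $b\le b^*\le J(b-1)+1$. Let $r\ge1$ be an integer. There is a $b^*$-bounded request sequence on which every policy that keeps every hit, and makes at most $r$ evictions per request, at some time has
$$\max_i f_i\ \ge\ b-1+\Big\lfloor\frac{b^*-b}{r}\Big\rfloor,\tag{3}$$
and at some time uses total memory at least
$$J(b-1)+\frac J2\Big\lfloor\frac{b^*-b}{2r}\Big\rfloor.\tag{4}$$

**Proof:** Build a cyclic state with $d=J$, $\beta=b-1$ and $\sum_a m_a=b^*-1$, so that $D=b^*-b$. The eager policy evicts nothing during this phase, so neither does the given policy. Then run $\tau=\lfloor D/r\rfloor$ rounds, in each of which every proxy requests a fresh object.

No share decreases during these rounds. So an eager list that has received $t$ fresh objects and made $e$ evictions has load at least $b-1+t-e$. Hence $t-e\le1$, and its length $b^*-1+t-e$ is at most $b^*$. The sequence is therefore $b^*$-bounded.

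The given policy makes at most $rJ\tau$ evictions. A list with the fewest makes at most $r\tau\le D$. By Prop. IV.1 its load is at least $\beta+\tau$, which is (3).

For (4), stop after $\tau'=\lfloor D/(2r)\rfloor$ rounds. At least half of the lists have made at most $2r\tau'\le D$ evictions. Each of these holds its $\beta$ own and $\tau'$ fresh objects. An eager list always keeps its $\beta$ most recent objects, so every other list holds at least $\beta$ own or fresh objects. These objects are distinct for distinct lists. ∎

The sequence does not depend on the policy. The bounds thus cover randomized policies, delayed evictions and knowledge of the future. Bound (4) counts physical objects, so it holds however the operator apportions their lengths.

### B. A matching policy

Under equal splitting, evicting a shared object leaves the total load unchanged. Under the charges (2), every eviction reduces the total. This suggests the following policy.

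**Surcharge rule.** Fix an integer $r\ge1$. Put $\epsilon=1/r$ in (2), and let
$$\hat b_i=b_i+\frac{b_i^*-b_i}{r},\qquad x_i=g_i(L)-\hat b_i .$$
After a miss for an object of length $\ell$, set the credit $u\leftarrow\ell$. While $u>0$ and $\max_i x_i>0$:

1. evict the tail $k$ of a list with the largest $x_i$;
2. set $u\leftarrow u-\epsilon\ell_k$.

With unit lengths there are at most $r$ evictions per miss. In general, the evicted entries have total length less than $r\ell+1$. Write $H_n=\sum_{j=1}^n1/j$.

**Proposition IV.3.** For any allocations and any lengths in $(0,1]$, the surcharge rule has the following properties.

(a) On every request sequence, $\sum_i f_i\le\sum_i\hat b_i$, and $f_i\le\hat b_i+H_{J-1}$ for all $i$.

(b) Let $F$ be the state of any policy that, on the same requests, always has $f_i(F)\le b_i$ and $\|F_i\|\le b_i^*$ for all $i$. Then $L\supseteq F$ always holds. In particular, the rule keeps every hit on $b^*$-bounded sequences.

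**Proof:** (a) For $1\le a\le J$ put $c_a=a\sum_{j=a}^{J-1}1/j$. Then $c_1=H_{J-1}$, $c_J=0$, and
$$c_a=\frac a{a+1}\,c_{a+1}+1\qquad(a<J).$$
Take $u=0$ between requests, and write $x(A)=\sum_{i\in A}x_i$. We show that, at every step,
$$x(A)\le c_{|A|}+u\quad\text{for every nonempty set }A\text{ of proxies}.\tag{5}$$

This holds initially, and hits change no loads. An insertion raises the requester's $x_i$ by at most $\ell$, raises no other $x_j$, and raises $u$ by $\ell$. So it preserves (5).

Now let list $i$ evict an object $k$ that has $p$ holders. Then $x_i$ falls by $\epsilon\ell_k+(1-\epsilon)\ell_k/p$. No other $x_j$ falls, and their total increase is at most $(1-\epsilon)\ell_k/p$.

If $i\in A$, then $x(A)$ falls by at least $\epsilon\ell_k$, which is the decrease in $u$.

If $i\notin A$, let $a=|A|$. Before the eviction, $x_i$ is maximal and $u>0$. So
$$x(A)\le\frac a{a+1}\,x(A\cup\{i\})\le\frac a{a+1}(c_{a+1}+u)\le c_a-1+u.$$
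Afterwards, since $\ell_k\le1$,
$$x(A)\le c_a-1+u+(1-\epsilon)\ell_k\le c_a+(u-\epsilon\ell_k).$$

When the loop ends, either $u\le0$ or all $x_i\le0$. In both cases (5) holds with $u=0$. Now take $|A|=J$ and $|A|=1$, and use $f_i\le g_i$.

(b) We always have $g_i(F)\le\epsilon b_i^*+(1-\epsilon)b_i=\hat b_i$. Suppose $L\supseteq F$ before a request. Once the requested object is at the head, $L$ contains the next value of $F$. By Prop. III.1 it still does after the evictions. ∎

Props. IV.2 and IV.3 together establish (1).

### C. Two thresholds do not bound the ripple

The rule of [1, Sec. IV-D] keeps equal splitting. It applies threshold $b$ to the list that has just missed, and threshold $\hat b$ to the others. We use only three of its properties:

(i) A list evicts only when its load exceeds $b$.

(ii) A list that did not miss in the current request evicts only when its load exceeds $\hat b$.

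(iii) After each request, all loads are at most $\hat b$.

**Proposition IV.4.** Let $\hat b=b+\sigma$, with integers $b$ and $\sigma\ge0$. Let $1\le h\le J-2$ be an integer, and suppose $\beta=b-2-\lceil\sigma/h\rceil\ge1$. Under any rule satisfying (i)–(iii), there is a request sequence in which one request causes more than
$$(J-h)(J-h-1)\,\beta$$
evictions.

**Proof:** Call $d=J-h$ of the proxies the *core*, and the other $h$ the *helpers*. Put $q=\lceil\sigma/h\rceil$ and $\mu=\sigma+q+1$. Then
$$\beta+1+\mu=\hat b,\qquad \frac{\mu-1}{h+1}\le q.$$

*Step 1.* Build a cyclic state on the core with every $m_a=d$, so that $D=(d-1)\beta$. Next take $d+1$ fresh *trigger* objects, one at a time. Each is requested by the whole core and by helper 1. Together they add exactly $1$ to each of these loads. No load exceeds $\beta+2\le b$, so nothing is evicted.

Throughout Step 2, helper 1 requests all triggers again before each of its other requests. The triggers then stay within a prefix of load at most $2\le b$, so helper 1 keeps them.

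*Step 2.* Treat each core proxy $i$ in turn. Take a batch of $\mu$ fresh objects, one at a time. Each is requested by all helpers and then by $i$. In a helper's list, the batch and any triggers form a prefix of load at most
$$1+\frac{\mu-1}{h+1}+1\le q+2\le b.$$
The load of $i$ is at most $\beta+1+\mu/(h+1)\le b$. By (i), none of these entries is evicted.

Now let each helper request $\hat b+1$ fresh objects. By (iii), the batch leaves every helper's list. The load of $i$ rises to exactly $\beta+1+\mu=\hat b$, and the other core loads are unchanged. By (ii), no core list evicts.

*Step 3.* All core loads now equal $\hat b$. Let helper 1 request only fresh objects, and consider the first request in which it evicts a trigger. No core list has evicted before this request.

At its end, let $i$ be a core list with the fewest evictions, and suppose it made at most $D$. By Prop. IV.1, its cyclic objects contribute at least $\beta$ to its load. Its batch contributes $\mu$. Its triggers contribute more than $1$, since one has lost a holder. Its load thus exceeds $\hat b$, contradicting (iii). So each of the $d$ core lists made more than $(d-1)\beta$ evictions. ∎

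With $\sigma=0$ and $h=1$, one request to the eager policy can evict more than $(J-1)(J-2)(b-2)$ entries. Between requests, its lists never hold more than $J^2b$ entries in total.

For a comparison at large slack, let $J$ be a multiple of 4, and take $\sigma=Jb/4$ and $h=J/2$. For large $J$ and $b$, the two-threshold rule can still make about $J^2b/8$ evictions in one request. If $b\ge4H_{J-1}$, the surcharge rule with $b^*=Jb$ and $r=4$ obeys the same cap on loads and keeps every hit on every sequence.

### D. Discussion: overbooking with bounded ripples

By Prop. IV.3(a), the operator may admit proxies as long as $\sum_i\hat b_i$ fits in physical memory. The overbooking factor of a proxy is then
$$\frac{b_i^*}{\hat b_i}=\Big(\frac1r+\Big(1-\frac1r\Big)\frac{b_i}{b_i^*}\Big)^{-1}\le r.$$
Thus the eviction budget limits overbooking, however much the proxies have in common.

Note that a wrong estimate of $b_i^*$ can cost hits, but it cannot break the memory bound or the eviction bound. Also, $g_i\le\|L_i\|$, so each list always contains a not-shared LRU cache of size $\hat b_i$. The guarantee of [1] that sharing never hurts a proxy is therefore retained.

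## V. Numerical values of the bounds

The Memcached experiment of [1] has nine proxies, the smallest allocation being 1000 items. The table takes $J=9$ and $b=1000$, with no restriction on sharing. It gives worst-case evictions per request when loads are capped at $b+\sigma$. The entries are computed from the propositions.

| Slack $\sigma$ | Any policy keeping every hit | Surcharge rule | Two-threshold rule |
|---|---|---|---|
| 100 | $\ge 79$ | $\le 83$ | $>50{,}288$ |
| 500 | $\ge 16$ | $\le 17$ | $>31{,}416$ |
| 1000 | $\ge 8$ | $\le 9$ | $>20{,}916$ |

The lower bound is (3) with $b^*=J(b-1)+1$. The surcharge rule uses $b^*=Jb$, with the term $H_8$ counted in the slack. The last column uses $h=1,2,2$ respectively.

## VI. Arbitrary implementations

Section IV counts list evictions. An implementation might instead skip over a ripple and compute directly which object to discard. We now allow this.

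Allocations are integers. An *implementation with spare memory $s$* is a deterministic online algorithm that maintains a set $C$ of objects. On each request, the requested object joins $C$ and the algorithm names the objects that it discards. Afterwards we require
$$C\supseteq\bigcup_iE_i,\qquad |C|\le B+s.\tag{6}$$
The algorithm runs on a word RAM with $O(\log B)$-bit words. Object names and time stamps are assumed to fit in a word. Let $T$ be its worst-case time per request. It may spend time $O(BT)$ on initialization.

Call a request sequence *pairwise* if no object is requested by more than two proxies. On such sequences, and for $s<B$, use the surcharge rule with $b_i^*=2b_i$ and $r=\lfloor B/(s+1)\rfloor+1$. It holds at most $B+B/r<B+s+1$ objects. Each eviction changes at most two loads, so balanced search trees give
$$(s+1)\,T=O(B\log B).\tag{7}$$
We show that this is essentially optimal, under a hypothesis stated below.

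### A. Ripples decide reachability

Fix an integer $b\ge11$, the allocation of every proxy. Let $G_0$ be a directed acyclic graph (DAG) with $n$ vertices and all in- and out-degrees at most 2. Form $G$ by adding, for each vertex $v$, an *exit* vertex $v^-$ and an edge $(v,v^-)$. Create one proxy for each vertex and each edge of $G$. Then $B=\Theta(n)$.

A *link* $a\to c$ is a pair of objects held only by proxies $a$ and $c$, and adjacent in the list of $a$. It contributes $1$ to each of the two loads. Reading from the tail, the lists begin with the following *active* items.

- For a vertex $v$: a link $v\to e$ for each edge $e$ leaving $v$; then a link $v\to e$ for each edge $e$ entering $v$; then an unshared object $w_v$, its *marker*.
- For an edge $e=(v,v')$: the link $e\to v'$, and then the link $e\to v$.

The rest of each list consists of the objects of the links into that proxy, and unshared padding that makes its load exactly $b$.

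Degrees in $G$ are at most 5, so links contribute at most 10 to a load. The state is therefore reached without evictions by $O(n)$ pairwise requests. First request the link objects one at a time, then the markers and padding, and finally arrange the orders by hits.

Let $U$ be a set of vertices of $G_0$, and let $y$ be a vertex of $G_0$. The *test* $(U,y)$ consists of $|U|+2$ further requests:

1. The exit $y^-$ requests the two objects of its only outgoing link. That link moves to the head and is no longer active.
2. Each $v\in U$ requests one fresh object.

**Proposition VI.1.** After the test, the eager cache holds exactly $B$ objects. Let $U'$ be the set of $v\in U$ whose markers it still holds. Every vertex of $U'$ reaches $y$ in $G_0$. Moreover, if some vertex of $U$ reaches $y$, then $U'\ne\emptyset$.

**Proof:** A fresh request gives its list one unit of excess load, which we call a token. By Prop. III.1 we may choose the order of evictions. If the list with the token has a link $a\to c$ at its tail, evict both objects. This restores the load of $a$ to $b$ and moves the token to $c$. If the tail is a marker, evicting it destroys the token.

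This description is valid as long as only active items are evicted. A proxy receives at most one token per incoming link, and one more if it is in $U$. Every proxy other than $y^-$ has as many active outgoing links as incoming links. The proxy $y^-$ has one incoming link and has its marker at the tail. Hence only active items are ever evicted, and only markers of $U\cup\{y^-\}$ can be evicted. At the end all loads equal $b$, so the cache holds $B$ objects.

Consider an edge $e=(v,v')$. If it receives a single token, it sends that token to $v'$. If it receives one from each end, it sends one to each end. So the net number $\phi(e)$ of tokens carried from $v$ to $v'$ is $1$ if the link $v\to e$ is used and the link $v'\to e$ is not. Otherwise $\phi(e)=0$.

Thus $\phi$ is a nonnegative flow on $G$. Conservation of tokens shows that its net outflow at a vertex $v$ is
$$\mathbf 1\{v\in U\}-\mathbf 1\{w_v\text{ is evicted}\}.$$
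Its sources are exactly $U'$, and its only possible sink is $y^-$. Since $G$ is acyclic, following the flow from any vertex of $U'$ leads to $y^-$, and hence through $y$.

Suppose now that $U'=\emptyset$. A nonnegative flow on a DAG with no source is zero, so $\phi=0$. Call a vertex *cleared* if it has used its links to all edges leaving it. Every vertex of $U$ is cleared, because its marker was evicted.

If $v$ is cleared and $e=(v,v')$, then $\phi(e)=0$ forces the link $v'\to e$ to have been used. By the order of its list, $v'$ is then cleared too. So if some vertex of $U$ reached $y$, then $y$ would be cleared, and $y^-$ would have used its outgoing link. That link is not active, a contradiction. ∎

### B. Lower bounds on time

Spare memory lets an implementation withhold up to $s$ of the answers to a test. We recover them by repeating the test one level further down the graph.

**Proposition VI.2.** Suppose that paths in $G_0$ have at most $\Delta$ edges. An implementation for the above proxies that is correct on pairwise sequences yields a reachability oracle for $G_0$. The oracle has preprocessing time $O(nT)$ and query time $O((\Delta+1)(s+1)T)$. If $s=0$, its query time is $O(T)$.

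**Proof:** Preprocess by issuing the requests that build the state. To decide whether $x$ reaches $y$, start with $U=\{x\}$ and repeat the following steps.

1. If $y\in U$, answer yes. If $U=\emptyset$, answer no.
2. Run the test $(U,y)$. Let $S$ be the set of $v\in U$ whose markers the implementation has not discarded. Undo its memory writes.
3. If $|S|>s$, answer yes. Otherwise replace $U$ by the set of successors of $S$ in $G_0$.

All vertices of $U$ are reachable from $x$. By (6) and Prop. VI.1, we have $U'\subseteq S$ and $|S\setminus U'|\le s$. So $|S|>s$ implies $U'\neq\emptyset$, and every answer yes is correct.

Suppose that $y\notin U$ and some vertex of $U$ reaches $y$. Then $U'$ is nonempty, and each of its vertices has a successor that reaches $y$. So the next $U$ again has a vertex reaching $y$, and every answer no is correct.

There are at most $\Delta+1$ tests, each with at most $2s+3$ requests. If $s=0$, there is at most one test. ∎

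We use one hypothesis and one theorem from the literature.

- The *$k$-Cycle Hypothesis* [11]: for every $\delta>0$ there is a $k$ such that no randomized $O(m^{2-\delta})$-time algorithm detects $k$-cycles in directed graphs with $m$ edges.
- Pătraşcu [12, Thm. 2 and Sec. 2.2]: on subgraphs of butterfly DAGs with $m$ edges, a reachability oracle with $m\log^{O(1)}m$ cells of $O(\log m)$ bits needs $\Omega(\log m/\log\log m)$ cell probes per query.

**Proposition VI.3.** Fix $b\ge11$. Consider an implementation that, for every $J$, is correct on pairwise sequences with all allocations equal to $b$. Let $B=Jb\to\infty$, with $s$ depending on $J$.

(a) Under the $k$-Cycle Hypothesis, $(s+1)T=O(B^{1-\delta})$ is impossible for every $\delta>0$.

(b) Unconditionally, if $s=0$ then $T=o(\log B/\log\log B)$ is impossible.

**Proof:** Consider any DAG with $m$ edges and no isolated vertices. Replace the edges entering each vertex by a balanced binary tree, and likewise those leaving it. This preserves reachability and gives $O(m)$ vertices with in- and out-degrees at most 2. Path lengths grow by a factor $O(\log m)$. So Prop. VI.2 applies, with $B=O(m)$.

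(a) We may assume $\delta<1$. Fix $k$ and take a directed graph with $m$ edges. Following color-coding [13], give its vertices independent uniform colors in $\mathbb Z_k$. Keep only the edges from a color $c$ to color $c+1$. Split each vertex of color $0$ into a source copy and a sink copy.

The result is a DAG of depth at most $k$. A path between the two copies of a vertex is a $k$-cycle of the original graph. Any given $k$-cycle yields such a path with probability at least $k^{-k}$.

There are $O(m)$ pairs to query. If $(s+1)T=O(B^{1-\delta})$, the preprocessing and the queries take time $O(m^{2-\delta}\log m)$. Repeating $O(k^k)$ times detects $k$-cycles in time $O(m^{2-\delta/2})$, for every fixed $k$. This contradicts the hypothesis.

(b) Suppose $T=o(\log B/\log\log B)$, and apply the construction to a butterfly subgraph. Preprocessing writes $O(m\log m)$ cells. Store them in a static dictionary with linear space and constant lookup time [14]. A query simulates three requests, keeping their writes in scratch memory. It makes $o(\log m/\log\log m)$ probes, contradicting [12]. ∎

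### C. A fixed number of proxies

The graphs above need many proxies. With few proxies, a ripple can be skipped.

**Proposition VI.4.** For every fixed $J$ and any integer allocations, there is an implementation for all request sequences with $s=J$ and $T=(\log B)^{O(J)}$.

**Proof:** For each object in $C$ and each proxy $i$, record the time of $i$'s last request for it since it last entered $C$, or $0$ if there is none. Let $K_i$ list the objects with a positive time for $i$, most recent first.

Consider the moment when a requested object has just joined $C$, and let $E$ be the eager state after this request. By induction, every object of $E_i$ has stayed in $C$ since $i$ last requested it. So $E_i$ is a prefix of $K_i$. If $|C|=B+J+1$, we must find an object outside all the $E_i$.

For integers $0\le z_i\le|K_i|$, let $K(z)$ be the family of prefixes of lengths $z_i$, and let $f_i(z)$ be its loads. Define $\Phi_i(z)$ as the least $t$ with $f_i(t,z_{-i})>b_i$, or $|K_i|$ if there is none. Since $f_i$ is nonincreasing in the other coordinates, $\Phi$ is monotone. By Tarski's theorem it has a fixed point $z$. There $f_i(z)\le b_i+1$ for all $i$, so $K(z)$ covers at most $B+J$ objects.

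We claim that $E\subseteq K(z)$. Otherwise the set $A=\{i:|E_i|>z_i\}$ is nonempty. For $i\in A$ we have $z_i<|K_i|$, and so $f_i(z)>b_i$. In passing from $K(z)$ to $E$, an object can only gain holders inside $A$ and lose holders outside $A$. Hence
$$\sum_{i\in A}f_i(E)\ \ge\ \sum_{i\in A}f_i(z)\ >\ \sum_{i\in A}b_i,$$
which is impossible. So we may discard any object not covered by $K(z)$.

Store the time vectors in a $J$-dimensional dynamic range tree, which supports updates and box counts in worst-case time $(\log B)^{O(J)}$ [15]. Balanced trees convert ranks to times. Each load is a weighted sum of $2^{J-1}$ box counts, so $\Phi$ can be evaluated by binary search. A fixed point of a monotone map on a $J$-dimensional grid of side $O(B)$ can be found with $O(\log^JB)$ evaluations [16]. The uncovered objects form a box, and binary search on counts finds one of them. ∎

This algorithm manages the physical cache only. It does not remove list entries one at a time, so it does not conflict with Prop. IV.2.

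## VII. Summary and Future Work

For explicit LRU-lists, limiting ripples to $r$ evictions per request costs a $1/r$ fraction of the savings from sharing, up to an additive $O(\log J)$ per proxy. A surcharge on each list entry attains this bound, while a second threshold does not. With many small proxies, a trade-off of the same form binds every deterministic implementation, assuming the $k$-Cycle Hypothesis.

Three gaps remain. We do not know whether the term $H_{J-1}$ is necessary. For total memory, the leading terms of the overheads in (4) and Prop. IV.3(a) differ by a factor of four. The best running time is open when both the number of proxies and the spare memory per proxy are large. Finally, our bounds are worst-case, and the distribution of ripple sizes under independent references is a separate question.
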